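\documentclass[12pt]{article}
\usepackage[top=1.1in, bottom=1.2in, left=0.8in, right=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Law}{\mathcal L}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Nb}{\mathcal N}
\newcommand{\Err}{\mathcal E}
\newcommand{\Wb}{\overline W}
\newcommand{\sP}{\mathsf P}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\quad}

\title{Clipped Local Diffusion Samplers Satisfy a Sharp\\ Transport--Entropy Inequality at Every Resolution}
\author{Claude}
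\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A denoiser with a fixed error per pixel has a total score error proportional to the size of the image. At high resolution, guarantees based on total variation therefore say nothing. We show that the known rare instability of Euler--Maruyama sampling can then become typical. One smooth nearest-neighbor score field has arbitrarily small error per pixel and exactly correct continuous-time marginals, yet its discretization blows up at almost every pixel.

We then prove that clipping restores a guarantee for the whole image. For a denoiser of receptive radius $r$ on a $d$-dimensional grid, stopped at noise level $\delta$, the clipped sampler satisfies Marton's transport--entropy inequality with constant $V=O_d((r^{d+1}/\delta)^d)$. The constant is independent of the resolution, the number of steps, and the weights. The denoiser need only be measurable. A per-pixel error $\Err$ thus yields a coupling with the exact process in which all but a fraction $\sqrt{V\Err}$ of the pixels follow identical trajectories, up to a resolution-free discretization error. A matching construction shows that $V$ is optimal up to logarithms. The inequality also gives a learning guarantee from a single image and a certified way to sample from networks with global normalization. It follows from a block factorization of entropy on path space, which we prove for every lattice diffusion with bounded local drift and independent initial values, at every time horizon.
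\end{abstract}

\section{Introduction}

Score matching measures the error of a learned score under the forward marginals. A sampler evaluates that score wherever its own trajectory goes. Zhou \cite{zhou} showed that this gap matters: with arbitrarily small \emph{on-path} error, rare Euler--Maruyama trajectories can destroy all moments of the output. The same paper showed that clipping the denoiser repairs the problem. For a locally Lipschitz clipped denoiser, the $W_p$ error on fine grids is at most a constant times
\[
\Err_{\mathrm{total}}^{\frac12(\frac1p-\frac1q)},\qquad q>p,
\]
where $\Err_{\mathrm{total}}$ is the squared score error summed over all coordinates.

Like other bounds obtained from Girsanov's theorem and Pinsker's inequality, this needs $\Err_{\mathrm{total}}\ll1$: less than one nat of excess loss for the entire image. Training controls the error \emph{per pixel}, $\Err=\Err_{\mathrm{total}}/N$. If $\Err$ is small but fixed and the number $N$ of pixels grows, the exact and learned laws can become almost mutually singular. Leaving the region seen in training is then the normal behavior of the sampler. This leads to the following question.

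``When does a small on-path error per pixel certify the law of the whole generated image, uniformly in the resolution and with no control of the weights?''

For a general model it does not. A mixture that produces correct images one percent of the time and noise otherwise loses at most $\log100$ nats in total \cite{theis}. We answer the question for denoisers with a finite receptive field, such as convolutional networks and windowed attention.

Locality alone is not enough. Theorem~\ref{thm:blowup} gives a smooth field of radius one whose reverse-time SDE has exactly the right marginals, while each pixel of the Euler--Maruyama output diverges with probability tending to one. Locality together with clipping is enough. Let $\sQ$ be the law of the trajectory of a clipped sampler of receptive radius $r$ on a $d$-dimensional grid. Our main result, Theorem~\ref{thm:main}, states that
\begin{equation}
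\Wb_0(\mathsf R,\sQ)^2\le V\,\frac{\KL(\mathsf R\|\sQ)}{N}
\quad\text{for every law }\mathsf R,
\qquad V\le c_d\Bigl(\frac{r^{d+1}}{\delta}\Bigr)^d .
\label{eq:intro}
\end{equation}
Here $\Wb_0$ is Ornstein's distance, the smallest expected fraction of pixels that differ under a coupling. The same inequality holds for the law of the output. For these samplers, excess bits per dimension therefore control sample quality. In particular, Zhou's bound holds for the per-pixel Wasserstein distance with $V\Err$ in place of $N\Err$. It needs no regularity, and the number of steps does not depend on $N$.

The constant cannot be improved beyond logarithms. Theorem~\ref{thm:front} constructs a bounded local denoiser whose per-pixel error is $1/V$ up to logarithms and whose output is wrong on a constant fraction of the pixels. The worst-case tolerance of the clipped sampler thus scales as $r^{-2}$ for audio, $r^{-6}$ for images, and $r^{-12}$ for video.

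Because \eqref{eq:intro} holds for \emph{every} $\mathsf R$, it can be applied after conditioning on global information about the image. This has two consequences. Empirical score matching over a class $\Theta$, with $M$ training images, has estimation error $O(\sqrt{V\log|\Theta|/(MN)})$. The sample size is the number of pixels, and $M=1$ is allowed. Networks that also use a few global statistics can be certified by taking those statistics from a noised data image.

The proof rests on a cancellation. We split the relative entropy of two path laws into nonnegative costs, one for each pixel. Bounded local drifts transmit information at a finite speed, so the entropy visible \emph{outside} a large cube contains almost none of the cost incurred deep inside it. We prove this with coefficient exactly one on all costs far from the cube. Those costs, whose sum can be of order $N$, then cancel when we subtract from the total entropy. Averaging over cubes gives a block factorization of entropy (Theorem~\ref{thm:factor}), and the entropy method gives \eqref{eq:intro}.

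Related work obtains KL and total variation bounds from the total score error \cite{chen,benton}. Wasserstein bounds proved by coupling can be normalized per pixel, but they measure the error along the sampler or impose regularity on the learned field \cite{gao,steph,intrinsic}. For local models, size-uniform guarantees concern marginals on a fixed window. They are known for log-concave graphical models \cite{gottwald}, under a finite-influence hypothesis on the reverse dynamics \cite{xi}, and in a Gaussian setting for video \cite{video}. Window marginals cannot detect a collapse of diversity. A random shift of one typical image has nearly the right window marginals, but it can be far from the data in $\Wb_0$.

Inequalities of the form \eqref{eq:intro} are due to Marton \cite{marton}. Versions are known for SDEs under Lipschitz or dissipativity conditions \cite{dgw} and for spin-flip dynamics \cite{ccr}. Block factorization is known for spin systems under strong spatial mixing \cite{cp}. Our finite-speed estimate adapts the entropy hierarchy of Lacker \cite{lacker}, in the percolation form found by Lacker, Yeung, and Zhou \cite{lyz}; see also \cite{lz}. Those works bound the entropy of small marginals. What is new here is the use of the hierarchy on complements of cubes, the resulting functional inequalities with no mixing or smallness hypothesis, and the proof that their constant is optimal.

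\section{Setup}

Pixels are indexed by the torus $\T=(\Z/n\Z)^d$ with the sup distance, and $N=n^d$. Each pixel takes values in $\R^m$. Let $C$ be a closed convex subset of the unit ball of $\R^m$. The data law $\mu_0$ is an arbitrary law on $C^\T$.

We use the variance-exploding process $X_t=X_0+B_t$, where $X_0\sim\mu_0$ and $B$ is a standard Brownian motion. Its marginal is $p_t$. The exact denoiser and score are
\[
D_t(x)=\E[X_0\mid X_t=x],\qquad s_t(x)=\nabla\log p_t(x)=\frac{D_t(x)-x}{t}.
\]
A learned denoiser $\widehat D$ and its score $\widehat s$ are related in the same way. For an integer $r\ge1$, let $\Nb_i$ be the set of pixels within distance $r$ of $i$. We call $\widehat D$ \emph{$r$-local} if each $\widehat D_{t,i}(x)$ is a Borel function of $(x_j)_{j\in\Nb_i}$. This function may depend arbitrarily on $i$, on $t$, and on fixed side information such as a prompt. Padded networks on a box are included.

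Throughout, $0<\delta\le1$, $T\ge2$, $\ell=\log(T/\delta)$, and $K\ge2\ell$. We use the geometric grid
\[
t_k=\delta e^{k\ell/K},\qquad h_k=t_{k+1}-t_k=\kappa t_k,\qquad \kappa=e^{\ell/K}-1\le\frac{2\ell}{K}\le1 .
\]
The Euler--Maruyama chain starts from $Y_K\sim N(0,TI)$ and is given by
\begin{equation}
Y_k=Y_{k+1}+h_k\widehat s_{t_{k+1}}(Y_{k+1})+\sqrt{h_k}\,\xi_k,
\label{eq:em}
\end{equation}
with independent standard Gaussian vectors $\xi_k$. Its output is $Y_0$. The per-pixel on-path error is
\begin{equation}
\Err=\frac1N\sum_{k=0}^{K-1}h_k\,\E_{p_{t_{k+1}}}\|\widehat s_{t_{k+1}}-s_{t_{k+1}}\|^2 .
\label{eq:err}
\end{equation}

\paragraph{Notation.} We write $|\cdot|$ for the norm of a pixel and $\|\cdot\|$ for the Euclidean norm of an image. For two laws of families indexed by $\T$, put
\[
\Wb_0(\nu,\nu')=\inf\E\,\frac{\#\{i:x_i\ne x_i'\}}N,\qquad
\Wb_p(\nu,\nu')^p=\inf\E\,\frac1N\sum_i|x_i-x_i'|^p\quad(p\ge1),
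\]
where the infima are over couplings. In $\Wb_0$, the entry $x_i$ may be the whole trajectory of pixel $i$. The metric $\Wb_0$ is jointly convex, is bounded by $\TV$, and does not increase under pixelwise maps. Constants such as $c_d$ depend only on their subscripts and may change from line to line.

\section{The blind spot at high resolution}

An event that is rare at each pixel occurs somewhere in a large image. What matters is how far its effect spreads. Without clipping, it can advance at every step, so refining the grid makes it faster. With clipping its speed is finite, but it is larger than the receptive radius suggests.

\subsection{Without clipping, blow-up is typical}

The next construction combines the overshoot mechanism of \cite{hjk,zhou} with a rotational error, which continuous-time marginals do not see \cite{khelifa}. Let $\mathsf J$ be the rotation of $\R^2$ by a right angle.

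\begin{theorem}[Exact marginals with blow-up at almost every pixel]
\label{thm:blowup}
Let $d\ge2$, $m=2$, and $r=1$, and let $\mu_0$ be the point mass at zero. Fix $\delta$, $T$, and $\eps>0$, and set
\[
\widehat s_{t,i}(x)=\frac{-x_i+\eps\,G_i(x/\sqrt t)\,\mathsf Jx_i}{t},
\qquad G_i(z)=\sum_{j\in\Nb_i}e^{6|z_j|^2/25}.
\]
\begin{enumerate}
\item \emph{On-path accuracy.} For all $n$, $i$, and $t$, we have $\E_{p_t}|\widehat s_{t,i}-s_{t,i}|^2\le c_d\eps^2/t$. Hence $\Err\le c_d\eps^2\ell$.
\item \emph{Exact continuous marginals.} For every $n$, the equation $dZ_u=\widehat s_{T-u}(Z_u)\,du+dB_u$ with $Z_0\sim p_T$ has a unique nonexplosive solution, and $Z_u\sim p_{T-u}$ for $0\le u\le T-\delta$.
\item \emph{Typical numerical failure.} As $K\to\infty$,
\[
\inf_{n\ge K}\ \min_{i\in\T}\ \Pp\bigl(|Y_{0,i}|\ge\sqrt\delta\,e^K\bigr)\longrightarrow1 .
\]
Thus $\Wb_0(\Law(Y_0),p_\delta)\to1$ and $\Wb_1(\Law(Y_0),p_\delta)\to\infty$, uniformly over $n\ge K$.
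\end{enumerate}
\end{theorem}

\begin{proof}
\step{Step 1: bound the on-path error.}
For a standard Gaussian image $g$, the error at pixel $i$ is $\eps^2\E[G_i(g)^2|g_i|^2]/t$. The expectation is at most $c_d$, because $12/25<1/2$.

\step{Step 2: identify the continuous marginals.}
The drift is smooth and $x\cdot\widehat s_t(x)\le0$, so the solution is unique and does not explode. Define
\[
\vartheta^i_u=\eps\int_0^u\frac{G_i(Z_v/\sqrt{T-v})}{T-v}\,dv,
\qquad U^i_u=e^{-\vartheta^i_u\mathsf J}Z^i_u .
\]
By It\^o's formula and L\'evy's characterization, $dU_u=-U_u\,du/(T-u)+dB'_u$ for a Brownian motion $B'$. So $U$ is an exact reverse-time process. Its law is invariant under a separate constant rotation of each pixel path. Hence, given the paths of all the moduli $|U^j|$, the angles of the pixels of $U_u$ are independent and uniform. The angles $\vartheta^i_u$ are functions of these moduli. Therefore $Z_u$ and $U_u$ have the same law.

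\step{Step 3: find a seed.}
Put $z_k=Y_k/\sqrt{t_k}$ and $\rho=h_k/t_{k+1}$. Both $\rho$ and $\kappa$ are of order $1/K$. Since $\mathsf Jx\perp x$, equation \eqref{eq:em} gives
\begin{equation}
|z_{k,i}|\ge\sqrt{1-\rho+\rho^2\eps^2G_i(z_{k+1})^2}\;|z_{k+1,i}|-\sqrt\kappa\,|\xi_{k,i}| .
\label{eq:growth}
\end{equation}
Fix a cube $R$ of side $\lfloor K/4\rfloor$ containing the pixel of interest. The following events have probability tending to one, uniformly in $n\ge K$.
\begin{enumerate}
\item[(a)] Some $j\in R$ satisfies $e^{6|z_{K,j}|^2/25}\ge K^{4/5}$. Indeed, each pixel does so independently with probability $K^{-5/3}$, and $d\ge2$.
\item[(b)] $|\xi_{k,i}|\le\log K$ for all $k$ and all $i\in R$.
\item[(c)] $|z_{k,i}|\ge K^{-2d}$ for all $k$ and all $i\in R$. Indeed, each $z_{k,i}$ has density $O(K)$, so the failure probability is $O(K^{2-3d})$.
\end{enumerate}
Work on these events with $K$ large. As long as $e^{6|z_{k+1,j}|^2/25}\ge K^{4/5}$, the square root in \eqref{eq:growth} at pixel $j$ is at least $1+cK^{-2/5}$, with $c>0$ independent of $K$. The noise term is $O(K^{-1/2}\log K)$, and $|z_{k+1,j}|\ge1$. Hence $|z_{k,j}|\ge(1+K^{-1/2})|z_{k+1,j}|$. By induction, the modulus of pixel $j$ exceeds $K$ after $\lfloor K/2\rfloor$ steps.

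\step{Step 4: spread the blow-up.}
Suppose $i\in R$ and some pixel of $\Nb_i$ has modulus at least $K$ in $z_{k+1}$. By \eqref{eq:growth},
\[
|z_{k,i}|\ge\rho\eps\,e^{6K^2/25}K^{-2d}-1\ge e^K .
\]
Within $R$, large pixels therefore stay large and their neighbors become large at the next step. At least $K/2$ steps remain, so $|z_{0,i}|\ge e^K$ throughout $R$.
\end{proof}

\subsection{A bounded denoiser can drive a fast front}

A block of about $r^d$ pixels can write a detectable mark in its own state by moving each pixel only about $r^{-d}$. Adjacent blocks can read the mark and copy it. This produces a front that travels a distance of about $r^{d+1}/\delta$. The on-path error pays only for starting the front.

\begin{theorem}[A limit on the tolerable error]
\label{thm:front}
Let $d\ge1$ and $m=1$, and let $\mu_0$ be the point mass at zero. Put $\lambda=\log(er/\delta)$. There is a constant $c_d$ such that the following holds whenever $r^d\ge c_d\lambda^2$. For every $T\ge2$, and all $K$ and $n$ sufficiently large in terms of $d,r,\delta,T$, there is an $r$-local denoiser with values in $[-1,1]^\T$ such that
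\[
\Err\le c_d\,\lambda^{2d+2}\Bigl(\frac{\delta}{r^{d+1}}\Bigr)^d
\qquad\text{and}\qquad
\Wb_1(\Law(Y_0),p_\delta)\ge\frac18 .
\]
\end{theorem}

\begin{proof}
\step{Step 1: change variables.}
Let $\gamma_j=1/t_{K-j}$, $\alpha_j=\gamma_{j+1}-\gamma_j$, and $v_j=Y_{K-j}/t_{K-j}$. Then \eqref{eq:em} reads
\[
v_{j+1}=v_j+\alpha_j\widehat D_{t_{K-j}}(Y_{K-j})+\zeta_j,
\qquad \zeta_j\sim N(0,(1+\kappa)\alpha_jI).
\]
In this proof, time means $\gamma$. The total time $\Gamma=\gamma_K-\gamma_0$ lies in $[1/(2\delta),1/\delta]$. With $a=1536(d+2)^2$, set
\[
b=\lceil r/2\rceil,\quad G=\lceil a\lambda\rceil,\quad
n_0=\Bigl\lfloor\frac{b^d}{2G}\Bigr\rfloor,\quad
w=\frac{a\lambda}{n_0},\quad J=\Bigl\lfloor\frac{\Gamma}{12w}\Bigr\rfloor .
\]
The hypothesis on $r$ ensures $n_0\ge1$ and $w\le1/24$, so $J\ge1$. Up to constants depending on $d$, we have $w\asymp\lambda^2/r^d$ and $J\asymp r^d/(\delta\lambda^2)$. Take $K$ so large that every $\alpha_j\le w/3$.

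\step{Step 2: define the denoiser.}
A \emph{cell} is a cube of side $b$, and a \emph{tile} is a cube made of $J^d$ cells. For large $n$, disjoint tiles cover at least $8/9$ of $\T$. Choose one \emph{seed} cell in each tile. In each cell, choose $G$ disjoint groups of $n_0$ pixels. The remaining pixels, at least half of the cell, are \emph{free}.

Given $(t,x)$ and a group, let $S$ be the average of $x_i/t$ over the group. Write $S=z+\sigma\phi$, where $z$ is a nearest point of $2w+4w\Z$, $\sigma\in\{\pm1\}$, and $\phi\in[0,2w]$. Ties are broken by a fixed rule. A cell is \emph{marked} if $\phi\le w$ for all its groups. A cell is \emph{active} if it or an adjacent cell of the same tile is marked, where diagonal neighbors count as adjacent. A seed is also active whenever $1/t<\gamma_0+2w$.

In an active cell, $\widehat D$ equals $-\sigma$ on each group and $1$ on the free pixels. Everywhere else it equals $0$. Since $2b-1\le r$, this denoiser is $r$-local.

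\step{Step 3: bound the on-path error.}
Under $p_t$, the group averages are independent centered Gaussians. For each integer $l\ge0$, the interval $[4wl+w,4wl+3w]$ has at most twice the mass of $[4wl,4wl+w]$. By symmetry, $\Pp(\phi\le w)\le2/3$. So a cell is marked with probability at most $(2/3)^G$. The exact denoiser is zero and $h_k/t_{k+1}^2\le\alpha_{K-1-k}$. Therefore
\[
\Err\le\frac{3w}{J^d}+3^d(2/3)^G\,\Gamma .
\]
Both terms satisfy the claimed bound.

\step{Step 4: control the noise.}
Fix a group, and let $\sigma_j,\phi_j$ be its values along the chain. Let $\tilde\zeta_j$ be $\sigma_j$ times the group average of $\zeta_j$. Since $\sigma_j$ is determined before $\zeta_j$ is drawn, the $\tilde\zeta_j$ are independent centered Gaussians with variances at most $2\alpha_j/n_0$.

Divide the steps into windows according to the value of $\lfloor(\gamma_j-\gamma_0)/w\rfloor$. Each window has total variance at most $3w/n_0$. By the exponential maximal inequality, all partial sums of $\tilde\zeta$ from the start of a window to a step within it are bounded by $w/16$ in absolute value, except with probability
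\[
2e^{-n_0w/1536}=2(er/\delta)^{-(d+2)^2}.
\]
A tile has at most $GJ^d(\Gamma/w+1)\le2(r/\delta)^{d(d+2)}$ pairs consisting of a group and a window. With probability at least $3/4$, the bound holds for all of them.

For a run $I$ of consecutive steps, write $\alpha(I)=\sum_{j\in I}\alpha_j$. The run meets at most $\alpha(I)/w+2$ windows. On the event above, every group of the tile therefore satisfies
\begin{equation}
|\tilde\zeta_j|\le\frac w8,\qquad
\Bigl|\sum_{j\in I}\tilde\zeta_j\Bigr|\le\frac w4+\frac{\alpha(I)}8
\qquad\text{for all $j$ and $I$.}
\label{eq:good}
\end{equation}

\step{Step 5: propagate the mark.}
Assume \eqref{eq:good}. If the cell of a group is active at step $j$, then
\[
\phi_{j+1}\le|\phi_j-\alpha_j+\tilde\zeta_j|\le\max\{\phi_j-\alpha_j+\tilde\zeta_j,\ w/2\}.
\]
Iterating over a run $I$ of active steps gives, at the end of the run,
\[
\phi\le\max\bigl\{\tfrac94w-\tfrac78\alpha(I),\ \tfrac34w\bigr\}.
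\]
Thus a cell is marked whenever it has been continuously active for time at least $2w$. A marked cell is active, so such a cell stays marked until the end.

The seed is permanently marked by time $\gamma_0+3w$. Once a cell is permanently marked, its neighbors become so within time $3w$. All cells of the tile are therefore permanently active by time $\gamma_0+3wJ\le\gamma_0+\Gamma/4$.

On a free pixel the denoiser is always nonnegative, while the initial value and the noise are centered. Since $Y_0=\delta v_K$, each free pixel has
\[
\E Y_{0,i}\ge\frac34\cdot\delta\cdot\frac{3\Gamma}4\ge\frac9{32}.
\]
At least $4/9$ of all pixels are free, and $p_\delta$ is centered. Hence $\Wb_1(\Law(Y_0),p_\delta)\ge1/8$.
\end{proof}

Letting $r\to\infty$ shows that clipping without locality gives no per-pixel certificate.

\section{Transport from denoiser projection}

We now show that Theorem~\ref{thm:front} is essentially the worst case. The first two subsections concern general lattice diffusions. The last two apply the result to samplers.

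\subsection{Entropy spreads at finite speed}

Let $\Omega=\mathcal C([0,\tau];\R^m)^\T$, with canonical process $\omega$. A law \emph{has drift} $b$ if $b$ is progressively measurable and $\omega_u-\omega_0-\int_0^ub_v\,dv$ is a standard Brownian motion in the canonical filtration. We call a law $Q$ \emph{$(r,\Lambda)$-local} if the initial values $\omega_0^i$ are independent under $Q$, and $Q$ has a drift $b$ such that
\[
b^i\text{ depends only on }(\omega^j)_{j\in\Nb_i},\qquad
|b^i_u|\le\bar b(u),\qquad 2\int_0^\tau\bar b(u)^2\,du\le\Lambda,
\]
for a bounded deterministic function $\bar b$. The drift may depend on the past and may be discontinuous.

For $A\subset\T$, let $P_A$ be the law under $P$ of the paths in $A$, and let $\mathcal F_u^A$ be generated by these paths up to time $u$. We use two classical facts.
\begin{enumerate}
\item[(F1)] \emph{Entropy formula} \cite{leonard}. Suppose $Q$ has a bounded drift $b$ and $\KL(P\|Q)<\infty$. Then $P$ has a drift $b+e$. The relative entropy of the restrictions to $[0,u]$ equals the relative entropy of the initial laws plus $\frac12\E_P\int_0^u\|e_v\|^2dv$.
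\item[(F2)] \emph{Innovations theorem} \cite[Theorem 7.12]{ls}. If $P$ has a drift $b$ with $\E_P\int_0^\tau\|b_u\|\,du<\infty$, then $P_A$ has drift $(\E_P[b^i_u\mid\mathcal F_u^A])_{i\in A}$.
\end{enumerate}

Give each pixel an independent Poisson clock of rate one. Let $\mathcal X_v$ be the growing set that starts from $\mathcal X_0=A$ and absorbs $\Nb_i$ whenever the clock of one of its members $i$ rings. Define
\[
w_i(A)=\Pp(i\in\mathcal X_\Lambda),\qquad A^\circ=\{i:\Nb_i\subset A\},\qquad \Delta=(2r+1)^d .
\]
The next lemma follows the method of \cite{lacker,lyz}. We need the coefficient of its first sum to be exactly one.

\begin{lemma}[Pixel costs]
\label{lem:cone}
Let $Q$ be $(r,\Lambda)$-local and let $\KL(P\|Q)<\infty$. There are numbers $k_i\ge0$ with $\sum_ik_i=\KL(P\|Q)$ such that, for every $A\subset\T$,
\begin{equation}
\KL(P_A\|Q_A)\le\sum_{i\in A^\circ}k_i+2\sum_{i\notin A^\circ}w_i(A)\,k_i .
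\label{eq:cone}
\end{equation}
Moreover,
\begin{equation}
w_i(A)\le\exp\bigl(3\Delta\Lambda-\operatorname{dist}(i,A)/r\bigr).
\label{eq:speed}
\end{equation}
\end{lemma}

\begin{proof}
\step{Step 1: define the costs.}
Let $H_u(A)$ be the relative entropy of $P$ with respect to $Q$ on $\mathcal F_u^A$. Order the pixels. Let $k_i^0$ be the expected relative entropy of the $P$-law of $\omega^i_0$, given $(\omega_0^j)_{j<i}$, with respect to the $Q$-law of $\omega_0^i$. The initial law of $Q$ is a product. The chain rule and convexity therefore give
\begin{equation}
H_0(\T)=\sum_ik_i^0,\qquad H_0(A)\le\sum_{i\in A}k_i^0 .
\label{eq:init}
\end{equation}
Take $e$ from (F1), and put
\[
\eps_i(u)=\tfrac12\E_P|e^i_u|^2,\qquad k_i=k_i^0+\int_0^\tau\eps_i(u)\,du .
\]
Then $\sum_ik_i=\KL(P\|Q)$.

\step{Step 2: differentiate the marginal entropies.}
By (F2), the law $Q_A$ has a bounded drift. Also $\KL(P_A\|Q_A)<\infty$. So (F1) applies to the two marginals, and (F2) identifies their drifts. Thus $H_u(A)$ is absolutely continuous in $u$, and for almost every $u$,
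\[
\frac{d}{du}H_u(A)=\frac12\sum_{i\in A}\E_P\bigl|\E_P[e^i_u\mid\mathcal F^A_u]+\chi^i_u\bigr|^2,
\qquad
\chi^i_u=\E_P[b^i_u\mid\mathcal F^A_u]-\E_Q[b^i_u\mid\mathcal F^A_u].
\]
If $i\in A^\circ$, then $b_u^i$ is $\mathcal F_u^A$-measurable and $\chi_u^i=0$. By Jensen's inequality, such a pixel contributes at most $\eps_i(u)$.

For any other $i\in A$, apply Pinsker's inequality to the two conditional laws, given $\mathcal F_u^A$, of the paths in $A\cup\Nb_i$ up to time $u$. Together with $|b_u^i|\le\bar b(u)$ and the chain rule, this gives
\[
\E_P|\chi_u^i|^2\le2\bar b(u)^2\bigl(H_u(A\cup\Nb_i)-H_u(A)\bigr).
\]
Now use $\frac12|x+y|^2\le|x|^2+|y|^2$ for these pixels only. We obtain
\begin{equation}
\frac d{du}H_u\le S_u+2\bar b(u)^2\,\mathcal GH_u
\label{eq:hier}
\end{equation}
as an inequality between functions of $A$, where
\[
S_u(A)=\sum_{i\in A^\circ}\eps_i(u)+2\sum_{i\in A\setminus A^\circ}\eps_i(u),
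\qquad
\mathcal GF(A)=\sum_{i\in A}\bigl(F(A\cup\Nb_i)-F(A)\bigr).
\]

\step{Step 3: solve the hierarchy.}
The matrix $\mathcal G$ is the generator of $\mathcal X$, so $\exp(v\mathcal G)$ has nonnegative entries for $v\ge0$. Put $\Lambda_u=2\int_u^\tau\bar b^2$. By \eqref{eq:hier}, the derivative of $\exp(\Lambda_u\mathcal G)H_u$ is at most $\exp(\Lambda_u\mathcal G)S_u$. Integrating gives
\[
H_\tau(A)\le\E H_0(\mathcal X_{\Lambda_0})+\int_0^\tau\E S_u(\mathcal X_{\Lambda_u})\,du .
\]
We have $A\subset\mathcal X_{\Lambda_u}\subset\mathcal X_\Lambda$, and hence $A^\circ\subset(\mathcal X_{\Lambda_u})^\circ$. Therefore
\[
S_u(\mathcal X_{\Lambda_u})\le\sum_{i\in A^\circ}\eps_i(u)+2\sum_{i\in\mathcal X_\Lambda\setminus A^\circ}\eps_i(u).
\]
By \eqref{eq:init}, the same bound holds for $H_0(\mathcal X_{\Lambda_0})$ with $k_i^0$ in place of $\eps_i(u)$. Taking expectations proves \eqref{eq:cone}.

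\step{Step 4: bound the speed.}
If $i\in\mathcal X_\Lambda$, there are distinct pixels $i_0\in A,i_1,\dots,i_l=i$ such that consecutive ones are within distance $r$, and the clocks of $i_0,\dots,i_{l-1}$ ring in this order during $[0,\Lambda]$. Necessarily $l\ge l_0:=\operatorname{dist}(i,A)/r$. At most $\Delta^l$ sequences of this length end at $i$, and each has probability at most $\Lambda^l/l!$. Hence
\[
w_i(A)\le\sum_{l\ge l_0}\frac{(\Delta\Lambda)^l}{l!}\le3^{-l_0}\exp(3\Delta\Lambda),
\]
which implies \eqref{eq:speed}.
\end{proof}

\subsection{Block factorization and the transport inequality}

Set
\begin{equation}
\varrho=r\lceil3\Delta\Lambda+3\rceil,\qquad L=20d\varrho,\qquad V(r,\Lambda)=L^d .
\label{eq:V}
\end{equation}
Let $R_z$, $z\in\T$, be the translates of a cube $R$ of side $\min(L,n)$.

\begin{theorem}[Functional inequalities for bounded local drifts]
\label{thm:factor}
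Let $Q$ be $(r,\Lambda)$-local, and let $V=V(r,\Lambda)$.
\begin{enumerate}
\item \emph{Block factorization.} For every $P$ with $\KL(P\|Q)<\infty$,
\begin{equation}
\KL(P\|Q)\le\frac2{|R|}\sum_{z\in\T}\E_P\,
\KL\Bigl(P\bigl(\cdot\mid\mathcal F_\tau^{\T\setminus R_z}\bigr)\Bigm\|Q\bigl(\cdot\mid\mathcal F_\tau^{\T\setminus R_z}\bigr)\Bigr).
\label{eq:factor}
\end{equation}
\item \emph{Concentration.} Let $f:\Omega\to\R$ be Borel, and suppose that changing the path of one pixel changes $f$ by at most one. Then, for $a>0$,
\begin{equation}
\log\E_Q\exp\bigl(a(f-\E_Qf)\bigr)\le\frac{a^2NV}4 .
\label{eq:conc}
\end{equation}
\item \emph{Transport.} For every law $P$ on $\Omega$,
\begin{equation}
\Wb_0(P,Q)^2\le V\,\frac{\KL(P\|Q)}N .
\label{eq:transport}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
\step{Step 1: subtract the entropy outside a cube.}
If $L\ge n$, every $R_z$ equals $\T$ and \eqref{eq:factor} is immediate. Suppose $L<n$, and put $A_z=\T\setminus R_z$. By the chain rule, the $z$th summand in \eqref{eq:factor} is $\KL(P\|Q)-\KL(P_{A_z}\|Q_{A_z})$. The costs on $A_z^\circ$ cancel in \eqref{eq:cone}, and we get
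\begin{equation}
\KL(P\|Q)-\KL(P_{A_z}\|Q_{A_z})\ge\sum_{i\notin A_z^\circ}\bigl(1-2w_i(A_z)\bigr)k_i .
\label{eq:subtract}
\end{equation}

\step{Step 2: average over cubes.}
The sum in \eqref{eq:subtract} runs over the pixels within distance $r$ of $R_z$. There are at most $(L+2r)^d$ of them, and each coefficient is at least $-1$. At least $(L-2\varrho)^d$ of them are at distance $\varrho$ or more from $A_z$. For these, \eqref{eq:speed} gives $w_i(A_z)\le\exp(-3)<1/16$, so the coefficient is at least $7/8$. The coefficients therefore add up to at least
\[
\frac{15}8(L-2\varrho)^d-(L+2r)^d\ge\Bigl(\frac{15}8\cdot\frac9{10}-\exp\frac1{10}\Bigr)L^d\ge\frac{L^d}2 .
\]
The coefficient of $k_i$ depends only on $i-z$, and the costs do not depend on $z$. Summing \eqref{eq:subtract} over $z$ thus gives at least $\frac12L^d\sum_ik_i$. This proves \eqref{eq:factor}.

\step{Step 3: apply Herbst's argument.}
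The function $f$ is bounded. Let $\psi(a)=\log\E_Q\exp(af)$ and $dP^a=\exp(af-\psi(a))\,dQ$. Then
\[
\KL(P^a\|Q)=a\psi'(a)-\psi(a)=\int_0^av\operatorname{Var}_{P^v}(f)\,dv .
\]
The same identity holds conditionally on the paths outside $R_z$. Given those paths, $f$ ranges over an interval of length at most $|R|$, so every conditional variance is at most $|R|^2/4$. For $P=P^a$, each summand in \eqref{eq:factor} is therefore at most $a^2|R|^2/8$. Since $|R|\le V$,
\[
\Bigl(\frac{\psi(a)}a\Bigr)'=\frac{\KL(P^a\|Q)}{a^2}\le\frac{NV}4 .
\]
As $a\downarrow0$, we have $\psi(a)/a\to\E_Qf$. Integrating gives \eqref{eq:conc}.

\step{Step 4: dualize.}
This step is the argument of Bobkov and G\"otze \cite{bg}. The variational formula for relative entropy and \eqref{eq:conc} give
\[
\E_Pf-\E_Qf\le\inf_{a>0}\Bigl(\frac{\KL(P\|Q)}a+\frac{aNV}4\Bigr)=\sqrt{NV\,\KL(P\|Q)} .
\]
The number of differing pixel paths is a bounded lower semicontinuous metric on the Polish space $\Omega$. By Kantorovich--Rubinstein duality \cite[Theorem 1.14]{villani}, the supremum of the left side over all such $f$ is $N\Wb_0(P,Q)$.
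\end{proof}

\subsection{A certificate that is uniform in the resolution}

Following \cite{zhou}, project each pixel of the learned denoiser onto $C$:
\[
D^P_{t,i}(x)=\Pi_C\widehat D_{t,i}(x),\qquad s_t^P(x)=\frac{D_t^P(x)-x}t .
\]
This preserves locality. It does not increase the error \eqref{eq:err}, because $D_{t,i}(x)\in C$ \cite[Proposition 4.2]{zhou}. From now on, $Y$ is the chain \eqref{eq:em} driven by $s^P$. Write
\[
\sP=\Law(X_{t_K},\dots,X_{t_0}),\qquad \sQ=\Law(Y_K,\dots,Y_0),\qquad
\eta=\frac1{2T}+\frac{m\ell(1+\ell)}K .
\]
The next estimate is standard \cite{chen,benton}. It does not use locality.

\begin{lemma}[Entropy per pixel]
\label{lem:kl}
We have $\KL(\sP\|\sQ)\le N(\Err/2+\eta)$.
\end{lemma}

\begin{proof}
Interpolate the chain by freezing its drift during each step. The reversal of $X$ has drift $s_t$, so the Girsanov bound \cite{chen} gives
\[
\KL(\sP\|\sQ)\le\KL\bigl(p_T\|N(0,TI)\bigr)
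+\frac12\sum_k\int_{t_k}^{t_{k+1}}\E\|s_t(X_t)-s^P_{t_{k+1}}(X_{t_{k+1}})\|^2\,dt .
\]
By convexity, the first term is at most $\E\|X_0\|^2/(2T)\le N/(2T)$.

For $t<t'$, differentiating the convolution that defines $p_{t'}$ gives $\E[s_t(X_t)\mid X_{t'}]=s_{t'}(X_{t'})$. Hence $\mathcal I(t)=\E\|s_t(X_t)\|^2$ is nonincreasing, and the integrand above equals
\[
\mathcal I(t)-\mathcal I(t_{k+1})+\E_{p_{t_{k+1}}}\|s^P_{t_{k+1}}-s_{t_{k+1}}\|^2 .
\]
The last term contributes at most $N\Err/2$. Since $s_t(X_t)=-\E[B_t\mid X_t]/t$, we have $\mathcal I(t)\le mN/t$. Summation by parts now gives
\[
\sum_kh_k\bigl(\mathcal I(t_k)-\mathcal I(t_{k+1})\bigr)
\le\kappa mN\Bigl(1+\sum_{k=1}^{K-1}\frac{t_k-t_{k-1}}{t_k}\Bigr)
\le\kappa mN(1+\ell).
\]
It remains to use $\kappa\le2\ell/K$.
\end{proof}

\begin{theorem}[Per-pixel accuracy certifies the whole image]
\label{thm:main}
Let $\widehat D$ be any $r$-local denoiser, and let $V=V(r,2/\delta)\le c_d(r^{d+1}/\delta)^d$. The following hold for every data law and every resolution.
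\begin{enumerate}
\item \emph{Likelihood controls transport.} For every law $\mathsf R$ of trajectories and every law $\nu$ of images,
\begin{equation}
\Wb_0(\mathsf R,\sQ)^2\le V\,\frac{\KL(\mathsf R\|\sQ)}N,
\qquad
\Wb_0(\nu,\Law(Y_0))^2\le V\,\frac{\KL(\nu\|\Law(Y_0))}N .
\label{eq:main1}
\end{equation}
\item \emph{Most pixel trajectories are exact.}
\begin{equation}
\Wb_0(p_\delta,\Law(Y_0))\le\Wb_0(\sP,\sQ)\le\sqrt{V(\Err/2+\eta)} .
\label{eq:main2}
\end{equation}
\item \emph{Wasserstein accuracy.} For $1\le p<q<\infty$,
\begin{equation}
\Wb_p(p_\delta,\Law(Y_0))\le c_{m,q}\bigl[V(\Err/2+\eta)\bigr]^{\frac12(\frac1p-\frac1q)} .
\label{eq:main3}
\end{equation}
\end{enumerate}
When $r$ and $\delta$ satisfy the hypothesis of Theorem~\ref{thm:front}, any constant that can replace $V$ in \eqref{eq:main1} or \eqref{eq:main2}, uniformly in $n,K,T$, the data, and the denoiser, is at least $V/(c_d\lambda^{2d+2})$.
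\end{theorem}

\begin{proof}
\step{Step 1: remove the one-pixel part of the drift.}
Let $y_u$, $0\le u\le\tau=T-\delta$, be the interpolated chain. During step $k$, the drift of pixel $i$ is
\[
-\frac{Y_{k+1,i}}{t_{k+1}}+\frac{D^P_{t_{k+1},i}(Y_{k+1})}{t_{k+1}} .
\]
Let $\omega^i$ be $y^i$ minus the time integral of the first term. That term depends only on the value of $y^i$ at the preceding grid time. So $y^i\mapsto\omega^i$ is a nonanticipating Borel bijection, which can be inverted one step at a time.

The law $Q$ of $\omega$ has independent initial values. Its drift is the second term. This is a nonanticipating function of $(\omega^j)_{j\in\Nb_i}$ and is bounded by $1/t_{k+1}$. Since $2\sum_kh_k/t_{k+1}^2\le2/\delta$, the law $Q$ is $(r,2/\delta)$-local.

\step{Step 2: pass to the grid.}
We have $\sQ=\Phi_\#Q$ for a pixelwise map $\Phi$. Given $\mathsf R\ll\sQ$, define $dP=(d\mathsf R/d\sQ)\circ\Phi\;dQ$. Then $\Phi_\#P=\mathsf R$ and $\KL(P\|Q)=\KL(\mathsf R\|\sQ)$. So \eqref{eq:transport} gives the first inequality in \eqref{eq:main1}. The same argument applies to $\Law(Y_0)$. Lemma~\ref{lem:kl} then gives \eqref{eq:main2}.

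\step{Step 3: interpolate with moments.}
Unrolling the chain as in \cite[Proposition 4.1]{zhou} gives
\[
Y_0=\delta\sum_k\Bigl(\frac1{t_k}-\frac1{t_{k+1}}\Bigr)D^P_{t_{k+1}}(Y_{k+1})
+\frac\delta TY_K+\delta\sum_k\frac{\sqrt{h_k}}{t_k}\xi_k .
\]
Each pixel of the first sum has norm at most one. The rest is a centered Gaussian with variance at most $\delta^2/T+2\delta\le3$ in each coordinate. Thus the pixels of $Y_0$ and $X_\delta$ have $q$th moments bounded in terms of $m$ and $q$. Apply H\"older's inequality to a uniformly chosen pixel under an arbitrary coupling. This gives
\begin{equation}
\Wb_p(p_\delta,\Law(Y_0))\le c_{m,q}\,\Wb_0(p_\delta,\Law(Y_0))^{\frac1p-\frac1q},
\label{eq:holder}
\end{equation}
and \eqref{eq:main3} follows.

\step{Step 4: prove optimality.}
Take $C=[-1,1]$. Projection does not change the denoiser of Theorem~\ref{thm:front}. By \eqref{eq:holder} with $p=1$ and $q=2$, the distance $\Wb_0(p_\delta,\Law(Y_0))$ for this denoiser is at least an absolute positive constant. Choose $T$ and then $K$ so large that $\eta\le(\delta/r^{d+1})^d$. Then $\Err/2+\eta\le c_d\lambda^{2d+2}/V$. By Lemma~\ref{lem:kl} and data processing, the same bound holds for both entropies per pixel in \eqref{eq:main1}, with $\mathsf R=\sP$ and $\nu=p_\delta$. The lower bound on the constant follows.
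\end{proof}

For example, $\Wb_0(\sP,\sQ)\le\eps$ holds as soon as $\Err\le\eps^2/V$, $T\ge2V/\eps^2$, and $K\ge4mV\ell(1+\ell)/\eps^2$. None of these conditions involves $N$. In particular, clipping makes the field of Theorem~\ref{thm:blowup} accurate at every resolution, provided its amplitude is small.

\subsection{Further consequences of the transport inequality}

\paragraph{Learning from one image.}
Let $\Theta$ be a finite class of projected $r$-local denoisers, such as a convolutional architecture with weights of fixed precision. Write $s^\theta$, $\sQ_\theta$, and $\Err_\theta$ for the score, trajectory law, and error of $\theta$. Draw $M$ independent images and one forward trajectory $X^{(a)}$ from each. Let $\widehat\theta$ minimize
\[
\sum_{a=1}^M\sum_kh_k\Bigl\|s^\theta_{t_{k+1}}\bigl(X^{(a)}_{t_{k+1}}\bigr)-\frac{X^{(a)}_{t_k}-X^{(a)}_{t_{k+1}}}{h_k}\Bigr\|^2,
\]
with ties broken by a fixed rule. This is denoising score matching in the trajectory-likelihood form of \cite{sohl}.

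\begin{corollary}[The sample size is the number of pixels]
\label{cor:learn}
For every data law and every $M\ge1$, with $V=V(r,2/\delta)$,
\[
\E\,\Wb_0(\sP,\sQ_{\widehat\theta})\le
3\sqrt{V\Bigl(\frac12\min_{\theta\in\Theta}\Err_\theta+\eta+\frac{\log|\Theta|}{MN}\Bigr)} .
\]
\end{corollary}

No independence or mixing between pixels is assumed. The concentration needed for learning comes from the samplers in the class.

\begin{proof}
As in \cite{rz}, we pay for the selection of $\widehat\theta$ with its entropy. Let $\theta_*$ minimize $\Err_\theta$. Let $\mathsf p$ and $\mathsf q_\theta$ be the densities of $\sP^{\otimes M}$ and $\sQ_\theta^{\otimes M}$. The objective equals $-2\log\mathsf q_\theta$ plus a term that does not depend on $\theta$. Hence $\mathsf q_{\widehat\theta}\ge\mathsf q_{\theta_*}$ at the sample.

Let $\pi_\theta=\Pp(\widehat\theta=\theta)$, and let $P_\theta$ be the law of the sample given $\widehat\theta=\theta$. Then
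\begin{align*}
\sum_\theta\pi_\theta\KL(P_\theta\|\sQ_\theta^{\otimes M})
&=\E\log\frac{\mathsf p}{\pi_{\widehat\theta}\,\mathsf q_{\widehat\theta}}
\le\E\log\frac{\mathsf p}{\pi_{\widehat\theta}\,\mathsf q_{\theta_*}}\\
&=\sum_\theta\pi_\theta\KL(P_\theta\|\sQ_{\theta_*}^{\otimes M})
\le M\,\KL(\sP\|\sQ_{\theta_*})+\log|\Theta| .
\end{align*}
Let $\mathsf R_\theta$ be the average of the $M$ marginals of $P_\theta$. Convexity and superadditivity give $M\,\KL(\mathsf R_\theta\|\sQ')\le\KL(P_\theta\|\sQ'^{\otimes M})$ for any law $\sQ'$. By the triangle inequality,
\[
\Wb_0(\sP,\sQ_\theta)\le\Wb_0(\sP,\sQ_{\theta_*})+\Wb_0(\mathsf R_\theta,\sQ_{\theta_*})+\Wb_0(\mathsf R_\theta,\sQ_\theta).
\]
Apply \eqref{eq:main1} to each term and average over $\pi$. Jensen's inequality and Lemma~\ref{lem:kl} finish the proof.
\end{proof}

\paragraph{Networks with a global channel.}
Normalization layers and pooled features use the whole image. Suppose that step $k$ uses the denoiser $\widehat D_{t_{k+1}}(x;F_k(x))$. Here $F_k$ is an arbitrary Borel map into a finite set $\Sigma_k$, and the denoiser is $r$-local for each fixed value of its second argument. Put $\Sigma=\prod_k\Sigma_k$. For a fixed number of statistics stored at fixed precision, $\log|\Sigma|$ does not depend on $N$.

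Let $F\in\Sigma$ be the sequence of these statistics along a trajectory. Let $\pi$ and $\pi'$ be its laws under $\sP$ and under the projected chain $\sQ$. For $\sigma\in\Sigma$, let $\sQ_\sigma$ be the law of the projected chain run with the statistics frozen at $\sigma$.

\begin{corollary}[Only the global statistics escape certification]
\label{cor:global}
Let $\Err$ be the error of the full network, let $V=V(r,2/\delta)$, and put
$\eps=\sqrt{V(\Err/2+\eta+N^{-1}\log|\Sigma|)}$. Then
\[
\Wb_0\Bigl(\sP,\sum_\sigma\pi_\sigma\sQ_\sigma\Bigr)\le\eps,
\qquad
\Wb_0(\sP,\sQ)\le\TV(\pi,\pi')+2\eps .
\]
\end{corollary}

The first bound describes a certified sampler. Noise a fresh data image, record the global statistics of the network along that trajectory, and run the projected chain with the recorded values. This takes at most $\log|\Sigma|$ nats from the image. The data may have long-range dependence.

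\begin{proof}
On the event $\{F=\sigma\}$, the densities of $\sQ$ and $\sQ_\sigma$ agree. Hence
\[
\sum_\sigma\pi_\sigma\KL\bigl(\sP(\cdot\mid F=\sigma)\,\|\,\sQ_\sigma\bigr)
=\KL(\sP\|\sQ)+\sum_\sigma\pi_\sigma\log\frac1{\pi_\sigma}
\le\KL(\sP\|\sQ)+\log|\Sigma| .
\]
Apply \eqref{eq:main1} to each $\sQ_\sigma$. Convexity of $\Wb_0$, Jensen's inequality, and Lemma~\ref{lem:kl} give the first bound. The same argument with $\sQ$ in place of $\sP$ gives $\Wb_0(\sQ,\sum_\sigma\pi'_\sigma\sQ_\sigma)\le\eps$. The two mixtures are within $\TV(\pi,\pi')$ of each other, which proves the second bound.
\end{proof}

\paragraph{Small terminal noise.}
The factor $\delta^{-d}$ in $V$ is necessary for projection onto $C$. A smaller projection set replaces it by logarithms. Bounding the predicted noise is a familiar device in score estimation \cite{oko}. Put $\beta=\sqrt m+\sqrt{2\log T}$, and project $\widehat D_{t,i}(x)$ onto
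\[
C_t(x_i)=\{y\in C:|y-\Pi_Cx_i|\le\beta\sqrt t\}.
\]

\begin{corollary}[Distance to the data law]
\label{cor:adapt}
For every $r$-local denoiser, the chain with this projection, followed by pixelwise projection of its output onto $C$, satisfies
\[
\Wb_1\bigl(\mu_0,\Law(\Pi_CY_0)\bigr)\le
\sqrt{m\delta}+c_d\bigl(r^{d+1}\ell(m+\ell)\bigr)^{d/2}\sqrt{\Err+\eta+2\ell/T}.
\]
\end{corollary}

\begin{proof}
The segment from $\Pi_Cx_i$ to $D_{t,i}(x)$ lies in $C$, and its length is at most $|D_{t,i}(x)-x_i|$. So the distance from $D_{t,i}(x)$ to $C_t(x_i)$ is at most $(|D_{t,i}(x)-x_i|-\beta\sqrt t)_+$. By Jensen's inequality and Gaussian concentration, its mean square under $p_t$ is at most
\[
t\,\E(|g|-\beta)_+^2\le\frac{2t}T,\qquad g\sim N(0,I_m).
\]
Projections are nonexpansive, so the error after projection is at most $2\Err+4\ell/T$. Lemma~\ref{lem:kl} gives $\KL(\sP\|\sQ)\le N(\Err+2\ell/T+\eta)$.

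In Step~1 of the proof of Theorem~\ref{thm:main}, now remove the one-pixel drift $(\Pi_CY_{k+1,i}-Y_{k+1,i})/t_{k+1}$. The remaining drift is bounded by $\beta/\sqrt{t_{k+1}}$. So \eqref{eq:main1} holds with the constant $V(r,2\beta^2\ell)$, where $\beta^2\le4(m+\ell)$. Finally, $C$ has diameter at most $2$, and $\E|\Pi_CX_{\delta,i}-X_{0,i}|\le\sqrt{m\delta}$. The left side of the claim is therefore at most $\sqrt{m\delta}+2\Wb_0(\sP,\sQ)$.
\end{proof}

\section{Discussion}

In fixed dimension, clipping turns weak convergence into Wasserstein convergence. At high resolution it can separate an accurate image from one in which almost every pixel has diverged. It limits the rate at which one pixel can signal to another through the injected noise. Each nat of error can then affect a volume of about $V$, however fine the grid is.

The guarantee uses the fact that all pixels evolve in parallel. A local autoregressive model has no analogue of \eqref{eq:intro}. Consider the binary Markov chain that starts at $0$ and moves to the absorbing state $1$ with probability $\eps$ at each position. Its excess log loss on the all-zero sequence is about $\eps$ per token, while its $\Wb_0$ distance from that sequence tends to one.

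The results have limits. The constant $V$ is large, and \eqref{eq:intro} improves on Pinsker's inequality only when $N$ exceeds a multiple of $V$. Theorem~\ref{thm:front} shows that this is unavoidable for the clipped chain without further information about the denoiser. The certificate is useful only if the data can be denoised accurately from a finite window and a few global statistics. Dense attention and deterministic samplers are not covered. Two questions remain: whether the logarithmic gap in Theorem~\ref{thm:main} can be closed, and whether a different sampler can tolerate a larger error from the same denoiser.

\end{document}
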